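# How far must inertia leave the domain? A cube-root law for the common solution of a pair of potential variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial methods for self-mappings are often analysed on an affine domain, because extrapolation leaves a convex one. We measure what is lost on a closed convex domain $E$ whose projection is unavailable. Let $A,B$ be potential and 1-inverse strongly monotone on the $r$-neighbourhood of $E$, and let $I-A$ and $I-B$ map $E$ into itself. Suppose that the two variational inequalities have a common solution within distance $D$ of a starting point in $E$. In an infinite-dimensional Hilbert space, for small $\varepsilon/D$ and $r/D$, the number of evaluations needed to bring both residuals below $\varepsilon$ is of order
$$\min\{(D/\varepsilon)^2,\ (D/r)^{1/3}D/\varepsilon\},$$
up to a factor $\log(D/\varepsilon)$. If even an attempt to evaluate outside the neighbourhood is forbidden, $D/r$ must be added to the second term. The lower bounds cover randomized methods. If $r=0$ but $E$ contains a fixed ball about the starting point, and failed attempts are allowed, then viscosity and inertia together need only $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ evaluations. For $r>0$ we also give an accelerated scheme that converges strongly to the viscosity solution.

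**Keywords:** Inertial algorithms; variational inequality; common fixed point; invariant convex set; oracle complexity; strong convergence

**2020 Mathematics Subject Classifications:** 47H09; 49J40; 90C25; 90C60

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $E$ is a nonempty closed convex subset with metric projection $P_E$, and $\mathbb B(x,b)$ is a closed ball. The variational inequality problem (VIP) for $A:E\to\mathcal H$ asks for
$$p\in E\quad\text{with}\quad\langle Ap,x-p\rangle\ge0\quad\text{for all }x\in E.\tag{1}$$
Its solution set is $\Omega_A$. A common solution (CS) of the VIPs for $A$ and $B$ is a point of $\Omega=\Omega_A\cap\Omega_B$; see [5]. For inverse strongly monotone (ISM) operators, $\Omega$ is the common fixed point set of two nonexpansive mappings $S,R:E\to E$.

In 2000, Moudafi [10] obtained strong convergence to a fixed point by mixing a contraction $\Theta$ into the iteration. In 2010, Qin et al. [14] treated two mappings, with a constant anchor $u$, by
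$$\mu_{j+1}=\varsigma_ju+(1-\varsigma_j)\big(\varrho_jS\mu_j+(1-\varrho_j)R\mu_j\big).\tag{2}$$
Sahu [16] placed the anchor inside the mapping:
$$\mu_{j+1}=(1-\varrho_j)R\mu_j+\varrho_jR\big(\varsigma_ju+(1-\varsigma_j)\mu_j\big).\tag{3}$$
These schemes form only convex combinations, so they work on every convex domain.

Inertial methods [1,11] extrapolate in order to gain speed. Recently, Ram, Kumar and Singh [15] proved strong convergence of
$$\begin{cases}\nu_j=\mu_j+\theta_j(\mu_j-\mu_{j-1}),\\ \omega_j=\varsigma_j\Theta\nu_j+(1-\varsigma_j)\nu_j,\\ \mu_{j+1}=\varrho_jS\nu_j+(1-\varrho_j)R\omega_j,\end{cases}\tag{4}$$
and reported experiments in which it is faster than (2) and (3). They prove no rate. Like Sahu [17], they assume that $E$ is *affine*, since otherwise $S\nu_j$ may be undefined.

**Question 1.1.** Can inertia accelerate the computation of a CS when the domain is only convex? How far outside the domain must the operators be evaluated?

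For one general nonexpansive mapping, Halpern's iteration is already worst-case optimal among deterministic methods [13], and it does not extrapolate. We therefore study potential operators, that is, gradients of convex functions, as in [15, Example 4.1].

**Problem 1.2.** Fix $x_0\in\mathcal H$, $D>0$, $\varepsilon>0$ and $r\ge0$. Put $E_r=\{x:d(x,E)\le r\}$. Let $\mathcal P(D,r)$ be the class of triples $(E,A,B)$ such that

- (C1) $A,B:E_r\to\mathcal H$ are potential and 1-ISM;
- (C2) $S=I-A$ and $R=I-B$ map $E$ into $E$;
- (C3) $x_0\in E$, and some $p\in\Omega$ satisfies $\|x_0-p\|\le D$.

By (C2), $\Omega=\{x\in E:Ax=Bx=0\}$. The task is to find an *$\varepsilon$-solution*: a point $x\in E_r$ with $\max\{\|Ax\|,\|Bx\|\}\le\varepsilon$.

A method knows $x_0,D,r,\varepsilon$. Like (2)–(4), it has no separate access to $P_E$. A query at $x$ returns $(Ax,Bx)$ if $x\in E_r$ and is refused otherwise. A *probing* method may continue after a refusal. For a *safe* method, a refusal counts as failure. Methods may be randomized, and must succeed with probability at least $2/3$ on every instance. Let $N_{\rm probe}$ and $N_{\rm safe}$ be the least sufficient numbers of queries.

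Our main result, Theorem 3.3, answers Question 1.1 in this setting. If $\dim\mathcal H=\infty$, $\varepsilon\le D/500$ and $r\le D/16$, then, up to constants and a factor $\log(D/\varepsilon)$, these two numbers equal
$$M_{\rm probe}=\min\Big\{\frac{D^2}{\varepsilon^2},\Big(\frac Dr\Big)^{1/3}\frac D\varepsilon\Big\},\qquad M_{\rm safe}=\min\Big\{\frac{D^2}{\varepsilon^2},\Big(\frac Dr\Big)^{1/3}\frac D\varepsilon+\frac Dr\Big\}.\tag{5}$$
Here $D/0=\infty$. Theorem 3.4 treats domains with interior when $r=0$, and Theorem 3.5 gives strong convergence when $r>0$.

The order $D^2/\varepsilon^2$ is that of the plain iteration. The order $D/\varepsilon$ is classical when $E$ is affine [11] or $P_E$ is available [2]. Maunu and Molina-Fructuoso [9] showed that momentum methods remain in the well-behaved region of one particular problem, Gaussian phase retrieval.

The closest complexity result is that of Carmon et al. [4]: about $(D/r)^{2/3}$ minimizations over balls of radius $r$ are necessary and sufficient for convex minimization. Their balls may be centred anywhere, so there is no domain to respect. The same number appears below as a count of proximal steps. Predicting a proximal step by extrapolation is also central to the higher-order methods of Jiang and Yoon [7]. Our new ingredients are an inertial predictor that certifies its own distance from the unknown set $E$, and invariant sets that force many hard subproblems to be solved one after another.

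Section 2 contains the auxiliary results, and Section 3 the algorithm and the theorems. Section 4 constructs the examples that give the lower bounds. Section 5 concludes.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants. A mapping $F:U\to\mathcal H$ on a convex set is called

(i) *1-ISM* if $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2$ for all $x,y\in U$;

(ii) *potential* if some $f:U\to\mathbb R$ satisfies
$$f_x(y):=f(y)-f(x)-\langle Fx,y-x\rangle\ge0\quad\text{for all }x,y\in U.$$

Both properties are preserved by convex combinations. Under (i), $F$ and $I-F$ are nonexpansive. If $F$ is potential and nonexpansive, integration along a segment gives $f_x(y)\le\frac12\|y-x\|^2$. Hence, whenever $y$, $y-Fy$ and $z$ lie in $U$,
$$2f(y-Fy)\le2f(z)+2\langle Fy,y-z\rangle-\|Fy\|^2.\tag{6}$$

Until Section 3.1 we use the following hypothesis.

**(H)** $U\supset E_r$ is closed and convex, $F:U\to\mathcal H$ is potential and 1-ISM, $T=I-F$ maps $E$ into $E$, and $Fp=0$ for some $p\in E$. Exactly the queries outside $U$ are refused.

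We often use the fact that a nonexpansive mapping which sends $E$ into $E$ does not increase $d(\cdot,E)$. For $\tau\ge0$, put
$$Q_\tau(x,y)=2\tau f_x(y)+\|y-x+\tau Fx\|^2=2\tau\big(f(y)-f(x)\big)+\|y-x\|^2+\tau^2\|Fx\|^2.\tag{7}$$

**Lemma 2.1.** *For $x\in E_r$ and $\tau\ge0$, exactly one point $J_\tau x\in E_r$ satisfies $J_\tau x+\tau FJ_\tau x=x$. The mapping $J_\tau$ is nonexpansive, fixes $p$, maps $E$ into $E$, and satisfies $\|FJ_\tau x\|\le\|Fx\|$. Put $\Phi_\tau(x)=Q_\tau(x,J_\tau x)\ge0$. Then, for $y\in U$,*
$$\|y-J_\tau x\|\le\|y+\tau Fy-x\|,\tag{8}$$
$$\Phi_\tau(x)+\|y-J_\tau x\|^2\le Q_\tau(x,y).\tag{9}$$

**Proof.** The point $J_\tau x$ is the fixed point of the contraction $y\mapsto(x+\tau Ty)/(1+\tau)$ of $E_r$. This contraction preserves $E$ if $x\in E$. Strong monotonicity of $I+\tau F$ gives (8). Taking $y=J_\tau x'$ in (8) gives nonexpansiveness, and taking $y=x$ gives $\|FJ_\tau x\|\le\|Fx\|$. Finally, for $z=J_\tau x$ we have $Q_\tau(x,y)-Q_\tau(x,z)=2\tau f_z(y)+\|y-z\|^2$. ∎

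The estimate $\gamma(s)\le D^2/s^2$ in the next lemma is due to Güler [6].

**Lemma 2.2.** *Let $z_0\in E$ with $\|z_0-p\|\le D$, and let $z_{j+1}=J_{\tau_j}z_j$, where $\tau_j\ge1$ for all $j\ge0$. Put $t_j=\sum_{i<j}\tau_i$. Define $\gamma(0)=\|Fz_0\|^2$, and $\gamma(s)=\|Fz_j\|^2$ for $t_{j-1}<s\le t_j$. Then $\gamma$ is nonincreasing and $\gamma(s)\le\min\{D^2,D^2/s^2\}$. If $x\in E_r$, $\|x-z_j\|\le e\le D$ and $\sigma\ge1$, then*
$$\Phi_\sigma(x)\le\sigma^2\big(\gamma(t_j)-\gamma(t_j+\sigma)+8De\big).\tag{10}$$

**Proof.** Lemma 2.1 shows that $\gamma$ is nonincreasing, and $\gamma(0)\le D^2$ because $Fp=0$. Normalize $f(p)=0$, so that $f\ge0$. Since $z_j-z_{j+1}=\tau_jFz_{j+1}$,
$$f(z_j)\ge f(z_{j+1})+\tau_j\|Fz_{j+1}\|^2,$$
$$\|z_j-p\|^2\ge\|z_{j+1}-p\|^2+2\tau_jf(z_{j+1})+\tau_j^2\|Fz_{j+1}\|^2.$$
Therefore $\|z_j-p\|^2+2t_jf(z_j)+t_j^2\|Fz_j\|^2$ is nonincreasing, which gives $\gamma(s)\le D^2/s^2$.

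Let $z(\cdot)$ be the piecewise affine path with $z(t_i)=z_i$. Put $y=z(t_j+\sigma)$ and $\Gamma=\int_{t_j}^{t_j+\sigma}\gamma$. The first inequality above and convexity give $f(y)\le f(z_j)-\Gamma$. The Cauchy–Schwarz inequality gives $\|y-z_j\|^2\le\sigma\Gamma\le\sigma^2D^2$. By (7),
$$Q_\sigma(z_j,y)\le\sigma^2\gamma(t_j)-\sigma\Gamma\le\sigma^2\big(\gamma(t_j)-\gamma(t_j+\sigma)\big),$$
$$Q_\sigma(x,y)-Q_\sigma(z_j,y)\le2\sigma De+(2\sigma De+e^2)+\sigma^2(2De+e^2)\le8\sigma^2De.$$
Now (10) follows from (9). ∎

We compute resolvents by Nesterov's method [11]. Given $x$ and $\tau\ge1$, put $Gy=(y+\tau Fy-x)/(1+\tau)$. A *round* started at $w$ sets $u_0=a_0=w$ and performs $m=\lceil6\sqrt\tau\rceil$ steps of
$$y_k=(1-\theta_k)u_k+\theta_ka_k,\qquad u_{k+1}=y_k-Gy_k,\qquad a_{k+1}=a_k-\theta_k^{-1}Gy_k,\tag{11}$$
where $\theta_k=2/(k+2)$. It returns $u_m$. We recall the standard analysis because the location of the queries matters.

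**Lemma 2.3.** *Let $x\in E_r$ and $z=J_\tau x$, and suppose that $\mathbb B(z,\|w-z\|)\subset U$. Then all points of the round lie in this ball, and $\|u_m-z\|\le\frac12\|w-z\|$.*

**Proof.** The mapping $G$ is nonexpansive and has the potential $q=(Q_\tau(x,\cdot)-\Phi_\tau(x))/(2+2\tau)$. By (9), $q(y)\ge\|y-z\|^2/(4\tau)$.

If $u_k$ and $a_k$ lie in the ball, so does $y_k$. So does $u_{k+1}$, since $I-G$ is nonexpansive and fixes $z$. Apply (6) to $G$ with comparison points $u_k$ and $z$, and combine with weights $1-\theta_k$ and $\theta_k$:
$$2\theta_k^{-2}q(u_{k+1})+\|a_{k+1}-z\|^2\le2(1-\theta_k)\theta_k^{-2}q(u_k)+\|a_k-z\|^2.$$
Since $\theta_0=1$ and $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$, the left side is at most $\|w-z\|^2$. This keeps $a_{k+1}$ in the ball and gives $\|u_m-z\|^2\le8\tau\|w-z\|^2/(m+1)^2$. ∎

**Lemma 2.4 ([19]).** *Let $s_j\ge0$ and $s_{j+1}\le(1-a_j)s_j+a_jb_j+c_j$. Suppose that $a_j\in[0,1]$, $\sum a_j=\infty$, $\limsup b_j\le0$, $c_j\ge0$ and $\sum c_j<\infty$. Then $s_j\to0$.*

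## 3. Main results

An exact resolvent step stays in $E$, however long it is. The algorithm predicts the endpoint of such a step by inertia and then corrects the prediction inside a small ball. If the prediction fails, the step is halved.

---

**Algorithm 1**

**Initialization.** Take $x_0\in E$, $D\ge\|x_0-p\|$, $t\in\{1,2,4,\dots\}$ and $0<\rho\le\min\{r/4,D\}$. Put
$$K=\lceil(D/\rho)^{2/3}\rceil,\qquad\delta=\frac{\rho^2}{320t^3D},\qquad\ell=\lceil\log_2(2tD/\delta)\rceil.$$
The output is $\hat x=\operatorname{Step}(x_0,t)$.

**Iterative step** $\operatorname{Step}(x,\tau)$.

1. If $\tau=1$, apply $u\mapsto(x+Tu)/2$ to $x$ a total of $\ell$ times and return the result.

2. *Predictor.* Query $g=Fx$. The *probing version* sets $w=x-\tau g$.

   The *safe version* goes to step 4 if $\tau\|g\|>2D/K$. Otherwise it sets
   $$n=\lceil\sqrt\tau+\tau\|g\|/\rho\rceil,\qquad h=\tau/n^2,\qquad\mu_0=x,\qquad\mu_{-1}=x+\tau g/n,$$
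   and computes, for $k=0,\dots,n-1$,
   $$\begin{cases}\nu_k=\mu_k+(\mu_k-\mu_{k-1}),\\ \mu_{k+1}=\nu_k-h(F\nu_k-g).\end{cases}\tag{12}$$
   Write $v_k=\mu_k-\mu_{k-1}$. As soon as $\mu_k$ is computed, it tests whether
   $$\Psi_k:=\|\mu_k-x-kv_0\|^2+n^2\big(\|v_0\|^2-\|v_k\|^2\big)\le\rho^2.\tag{13}$$
   At the first violation it goes to step 4. If there is none, it sets $w=\mu_n$.

3. *Corrector.* Run $\ell$ successive rounds of (11) from $w$, and query the result $u$. If nothing was refused and $\|u+\tau Fu-x\|\le\delta$, return $u$.

4. *Splitting.* Return $\operatorname{Step}(\operatorname{Step}(x,\tau/2),\tau/2)$.

---

The test (13) uses neither function values nor $E$. The next lemma shows that it nevertheless certifies the next query. The potential in part (iii), whose weights count down to a terminal time, is in the spirit of [8].

**Lemma 3.1.** *Assume (H) and $d(x,E)\le\rho\le r/4$. Then:*

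(i) *every query in (12) lies in $E_{3\rho}$;*

(ii) *if all tests pass, then $\|\mu_n-J_\tau x\|\le\rho$;*

(iii) *if $\Phi_{2\tau}(x)\le\rho^2/5$, then all tests pass.*

**Proof.** We have $h\le1$ and $\|v_0\|\le\rho$. Put $e_k=\|v_0\|^2-\|v_k\|^2$. We prove by induction that every computed $\mu_k$, $k\ge0$, satisfies
$$\mu_k\in E_r,\qquad0\le2hf_x(\mu_k)\le e_k.\tag{14}$$
This holds for $k=0$. Suppose that it holds for $k$ and that test $k$ passes. With $\sigma=k\tau/n$ we have $kv_0=-\sigma g$ and $\sigma\le n^2h$. Hence (7) and (9) give
$$\|\mu_k-J_\sigma x\|^2\le Q_\sigma(x,\mu_k)\le\Psi_k\le\rho^2.\tag{15}$$
Thus $\mu_k\in E_{2\rho}$. Since $e_k\ge0$, we have $\|v_k\|\le\rho$, so $\nu_k\in E_{3\rho}$. The mapping $I-hF$ does not increase $d(\cdot,E)$, and $h\|g\|=\|v_0\|/n\le\rho$. Therefore $\mu_{k+1}\in E_{4\rho}\subset E_r$.

Put $G_k=h(F\nu_k-g)=v_k-v_{k+1}$. Applying (6) to $h(F-g)$, whose potential is $hf_x$, gives
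$$0\le2hf_x(\mu_{k+1})\le2hf_x(z)+2\langle G_k,\nu_k-z\rangle-\|G_k\|^2\qquad(z\in U).\tag{16}$$
Take $z=\mu_k$ and use $2\langle G_k,v_k\rangle-\|G_k\|^2=e_{k+1}-e_k$. This proves (14) for $k+1$. Part (i) follows, and (ii) is (15) with $k=n$.

For (iii), put $z=J_{2\tau}x$, $\Phi=\Phi_{2\tau}(x)$, $m_k=2n-k$ and $a_k=\mu_k+m_kv_k$. Then
$$a_{k+1}=a_k-m_kG_k,\qquad a_k=\nu_k+(m_k-1)v_k.$$
Expanding and using (16), we obtain
$$\begin{aligned}&\|a_{k+1}-z\|^2-\|a_k-z\|^2+m_k(m_k-1)(e_{k+1}-e_k)\\&\qquad=m_k\big(\|G_k\|^2-2\langle G_k,\nu_k-z\rangle\big)\le4nhf_x(z).\end{aligned}$$
Since $e_k\ge0$, the quantity $V_k=\|a_k-z\|^2+m_k(m_k+1)e_k$ increases by at most $4nhf_x(z)$ in each step. As $a_0=x-2\tau g$, every computed index $k\le n$ satisfies
$$V_k\le\|a_0-z\|^2+4\tau f_x(z)=\Phi.$$
Consequently $n^2e_k\le\Phi$ and $\|a_k-a_0\|\le2\sqrt\Phi$.

The vector $w_k=\mu_k-x-kv_0$ satisfies $a_k-a_0=w_k+m_k(w_k-w_{k-1})$. It is therefore a convex combination of $a_k-a_0$ and $w_{k-1}$. Since $w_0=0$, we get $\|w_k\|\le2\sqrt\Phi$, and so $\Psi_k\le5\Phi\le\rho^2$. ∎

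**Theorem 3.2.** *Assume (H). In both versions of Algorithm 1, the output $\hat x$ is within $\rho/t$ of the image of $x_0$ under a finite product of resolvents, and*
$$\|F\hat x\|\le2D/t,\qquad\|\hat x-p\|\le2D.\tag{17}$$
*The probing version makes at most*
$$C(D/\rho)^{1/3}\sqrt t\,\log(2tD/\rho)$$
*queries. The safe version makes at most*
$$C\big((D/\rho)^{1/3}\sqrt t+D/\rho\big)\log(2tD/\rho)$$
*queries, and all of them lie in $E_{3\rho}$.*

**Proof.** *Accuracy.* The calls that return in step 1 or step 3 produce points $x_1,\dots,x_m=\hat x$. Their step lengths $\tau_0,\dots,\tau_{m-1}$ sum to $t$. Let $z_j$ be the exact orbit of Lemma 2.2, with $z_0=x_0$ and these step lengths, continued by unit steps. Put
$$e=t\delta\le\rho/(320t^2).$$

We claim that $\|x_j-z_j\|\le j\delta\le e$. If this holds for $j$, then $d(x_j,E)\le\rho$ and $\|Fx_j\|\le2D$. A return in step 1 has error at most $2^{-\ell}\|x_j-J_1x_j\|\le\delta$. A return in step 3 has error at most $\delta$ by (8). Nonexpansiveness of the resolvents completes the induction. Since $\|Fz_m\|\le D/t$ and $\|z_m-p\|\le D$, the assertions about $\hat x$ follow.

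*Location of the queries.* Suppose that the corrector starts within $\rho$ of $J_\tau x_j$. By Lemma 2.3 it stays in $\mathbb B(J_\tau x_j,\rho)\subset E_{2\rho}$. Its final residual is at most $(1+\tau)2^{-\ell}\rho\le\delta$, so the call returns. Step 1 stays in $E_\rho$. Together with Lemma 3.1(i),(ii), this shows that the safe version queries only in $E_{3\rho}$.

*Number of calls.* Fix a length $\tau\ge2$. A call of this length starts from some $x_j$ with $t_j=i\tau$, and distinct calls have distinct integers $i\ge0$. If $i\ge K$, then
$$\tau\|Fx_j\|\le D/i+te\le2D/K.$$
Suppose in addition that
$$d_i:=\tau^2\big(\gamma(i\tau)-\gamma((i+2)\tau)\big)\le\rho^2/40.$$
For $\sigma\in\{\tau,2\tau\}$, inequality (10) then gives
$$\Phi_\sigma(x_j)\le\rho^2/10+32t^2De=\rho^2/5.$$
Thus the predictor delivers a point within $\rho$ of $J_\tau x_j$. This follows from (7) in the probing version and from Lemma 3.1 in the safe version. The call is therefore not split.

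By telescoping,
$$\sum_{i\ge K}d_i\le2\tau^2\gamma(K\tau)\le2D^2/K^2\le2K\rho^2.$$
So at most $K+80K$ calls of length $\tau$ are split. Hence there are at most $\min\{t/\tau,162K\}$ calls of each length $\tau\ge1$.

*Cost.* A call makes $O(\ell\sqrt\tau)$ queries of its own, and at most $2D/(K\rho)$ more in the safe version. Summing two geometric series over the dyadic lengths gives
$$\sum_\tau\sqrt\tau\,\min\{t/\tau,162K\}\le C\sqrt{tK}.$$
The additional queries of the safe version total at most $C(D/\rho)\log(2t)$. Since $\ell\le C\log(2tD/\rho)$, both bounds follow. ∎

### 3.1. CS of a pair of variational inequality problems

For $(E,A,B)\in\mathcal P(D,r)$, the mapping $F=(A+B)/2$ satisfies (H) with $U=E_r$. Since $Ap=Bp=0$,
$$\|Ax\|^2+\|Bx\|^2\le2\langle Fx,x-p\rangle\qquad(x\in E_r).\tag{18}$$

**Theorem 3.3.** *Let $\dim\mathcal H=\infty$, $0<\varepsilon\le D/500$ and $0\le r\le D/16$. For Problem 1.2, with the notation (5),*
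$$cM_{\rm probe}\le N_{\rm probe}\le CM_{\rm probe}\log(D/\varepsilon),$$
$$cM_{\rm safe}\le N_{\rm safe}\le CM_{\rm safe}\log(D/\varepsilon).$$
*The upper bounds are attained by deterministic methods and hold in every dimension.*

**Proof.** The iteration $x_{j+1}=Tx_j$ stays in $E$ and satisfies
$$\|x_{j+1}-p\|^2\le\|x_j-p\|^2-\langle Fx_j,x_j-p\rangle.\tag{19}$$
By (18), one of its first $\lceil2D^2/\varepsilon^2\rceil$ points is an $\varepsilon$-solution. This proves the upper bounds whenever the minimum in (5) is its first term, and in particular when $r\le\varepsilon^3/D^2$.

Otherwise, run Algorithm 1 with $\rho=r/4$, taking for $t$ the least power of two with $t\ge8D^2/\varepsilon^2$. By (17) and (18), the output is an $\varepsilon$-solution. Since $\log(2tD/\rho)\le C\log(D/\varepsilon)$, Theorem 3.2 gives the upper bounds.

The lower bounds are Propositions 4.3 and 4.4. ∎

If $E$ has interior, a viscosity term creates the room that inertia needs, even when the operators are defined on $E$ alone.

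**Theorem 3.4.** *Let $0<b\le D$ and $0<\varepsilon\le D$. Consider the triples in $\mathcal P(D,0)$ with $\mathbb B(x_0,b)\subset E$, where $b$ is known.*

(i) *A deterministic probing method finds an $\varepsilon$-solution in $E$ with at most*
$$C\Big(\frac Db\Big)^{1/3}\Big(\frac D\varepsilon\Big)^{5/3}\log\frac{2D^2}{b\varepsilon}$$
*queries.*

(ii) *If $\dim\mathcal H=\infty$, $b\le D/20$ and $\varepsilon\le D/500$, every safe method needs at least $cD^2/\varepsilon^2$ queries.*

**Proof.** Take $x_0=0$. Let $t$ be the least power of two with $t\ge80D^2/\varepsilon^2$, and put
$$\varsigma=1/t,\qquad E'=(1-\varsigma)E,\qquad F'=\varsigma I+(1-\varsigma)F.$$
The $\varsigma b$-neighbourhood of $E'$ is $(1-\varsigma)E+\varsigma\mathbb B(0,b)$, which lies in $E$. The mapping $I-F'=(1-\varsigma)T$ is a contraction from $E$ into $E'$. Its fixed point $p'\in E'$ satisfies
$$-\varsigma\langle p',p'-p\rangle=(1-\varsigma)\langle Fp',p'-p\rangle\ge0,$$
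so $\|p'\|\le D$. Thus (H) holds for $F'$ and $E'$, with $U=E$ and $r=\varsigma b$.

Run the probing version with $\rho=\varsigma b/4$. By (17), $\|F'\hat x\|\le2\varsigma D$ and $\|\hat x\|\le3D$. Hence $\|F\hat x\|\le10\varsigma D$, and (18) gives
$$\|A\hat x\|^2+\|B\hat x\|^2\le80\varsigma D^2\le\varepsilon^2.$$
The cost is at most $C(tD/b)^{1/3}\sqrt t\,\log(2tD/b)$, which proves (i). Part (ii) is contained in Proposition 4.4. ∎

Next we recover, on a convex domain, the limit selected by (4).

**Theorem 3.5.** *Let $r>0$, assume (C1) and (C2), and let $\Omega\ne\emptyset$. Let $\Theta:E_r\to\mathcal H$ be a $\kappa$-contraction with $\Theta(E)\subset E$, and let $\Upsilon$ be the fixed point of $P_\Omega\Theta$. Take $\xi_1\in E$ and*
$$D\ge r+\max\{\|\xi_1-\Upsilon\|,\ \|\Theta\Upsilon-\Upsilon\|/(1-\kappa)\}.$$
*Let $\varsigma_j\in(0,1]$ satisfy $\varsigma_j\to0$ and $\sum\varsigma_j=\infty$. Let $\omega_j$ be the output of the safe version for $F=(A+B)/2$, started at $\xi_j$ with $t=4^j$ and $\rho=r/8$. Set*
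$$\xi_{j+1}=\varsigma_j\Theta\omega_j+(1-\varsigma_j)\omega_j.$$
*Then no query is refused, $\omega_j\to\Upsilon$ strongly, and $\max\{\|A\omega_j\|,\|B\omega_j\|\}\le3D\,2^{-j}$. Computing $\omega_1,\dots,\omega_j$ takes $O(j2^j)$ queries, with a constant depending only on $D/r$.*

**Proof.** Hypothesis (H) also holds with $E_{r/2}$, $r/2$ and $\Upsilon$ in place of $E$, $r$ and $p$. So Theorem 3.2 applies at stage $j$ whenever $\xi_j\in E_{r/2}$ and $\|\xi_j-\Upsilon\|\le D$. With $e_j=4^{-j}r/8$, it gives
$$d(\omega_j,E)\le d(\xi_j,E)+e_j,\qquad\|\omega_j-\Upsilon\|\le\|\xi_j-\Upsilon\|+e_j.$$
Put $a_j=(1-\kappa)\varsigma_j$. The mapping $\varsigma_j\Theta+(1-\varsigma_j)I$ is a $(1-a_j)$-contraction that preserves $E$. Hence
$$d(\xi_{j+1},E)\le(1-a_j)d(\omega_j,E),$$
$$\|\xi_{j+1}-\Upsilon\|\le(1-a_j)\|\omega_j-\Upsilon\|+\varsigma_j\|\Theta\Upsilon-\Upsilon\|.$$
Since $\sum e_j<r/2$, induction keeps all $\xi_j$ and $\omega_j$ in $E_{r/2}\cap\mathbb B(\Upsilon,D)$. The assertions on refusals, residuals and cost now follow from Theorem 3.2 and (18).

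Lemma 2.4 gives $d(\omega_j,E)\to0$, so every weak cluster point $\bar\omega$ of $(\omega_j)$ lies in $E$. Along the corresponding subsequence,
$$\|A\bar\omega-A\omega_j\|^2\le\langle A\bar\omega-A\omega_j,\bar\omega-\omega_j\rangle\to0.$$
Thus $A\bar\omega=0$, and likewise $B\bar\omega=0$. Since $\xi_{j+1}-\omega_j\to0$, it follows that $\limsup\langle\Theta\Upsilon-\Upsilon,\xi_{j+1}-\Upsilon\rangle\le0$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ yields
$$\|\xi_{j+1}-\Upsilon\|^2\le(1-a_j)\|\xi_j-\Upsilon\|^2+2\varsigma_j\langle\Theta\Upsilon-\Upsilon,\xi_{j+1}-\Upsilon\rangle+2De_j.$$
By Lemma 2.4, $\xi_j\to\Upsilon$, and hence $\omega_j\to\Upsilon$. ∎

Taking $A=B$ gives the corresponding result for smooth convex minimization.

**Corollary 3.6.** *Theorem 3.3 remains true for the triples with $A=B$ if the goal is a point $x\in E_r$ with $f(x)-\min f\le\varepsilon^2$, where $f$ is the potential.*

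**Proof.** We have $f(x)-f(p)\le\langle Fx,x-p\rangle$, and by (6) the values of $f$ do not increase along $x_{j+1}=Tx_j$. So (17) and (19) give the upper bounds. For the lower bounds, apply the method to $(A+B)/2$ in the examples below and use Lemma 4.2(ii). ∎

**Remark 3.7.** Suppose that $F$ is potential and 1-ISM on all of $\mathcal H$. Every closed convex $T$-invariant set $E\ni x_0$ contains the zero $P_Ep$, which is within $D$ of $x_0$. Algorithm 1 never uses $E$. Its safe version therefore queries within $3\rho$ of all such sets simultaneously.

## 4. Extremal examples

We work under the assumptions of Theorem 3.3. After translation and scaling, $x_0=0$ and $D=2$, so that $\varepsilon\le1/250$ and $r\le1/8$. Put $\eta=10\varepsilon$.

The construction uses chains in the manner of Nesterov [12], with dead zones and random directions as in Woodworth and Srebro [18]. A slowly moving coordinate drags $K$ chains, which start to move at different positions. The invariant set limits how far a chain may lag behind, so the chains cannot be explored in parallel.

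**Example 4.1.** Take integers $K,n\ge1$ and thresholds $s_1,\dots,s_K\in[0,\frac12]$. Put $\lambda=(Kn)^{-1/2}$ and $\zeta=\lambda\eta^2$. Let $s,u,y_{k,i}$, for $1\le k\le K$ and $1\le i\le n$, be the coordinates of $x$ along orthonormal vectors $e_s,e_u,e_{k,i}$. Write $y_{k,0}=\lambda(s-s_k)$, and define
$$W=\frac1{16}\sum_{k=1}^K\sum_{i=1}^n(y_{k,i-1}-y_{k,i}-\zeta)_+^2,\qquad f_\pm=W+\frac18\big(u\pm\eta(1-s)\big)^2.$$
Set $A=\nabla f_+$ and $B=\nabla f_-$. Both functions attain their minimum $0$ at
$$p=e_s+\sum_{k,i}\lambda(1-s_k)e_{k,i},$$
and $\|p\|^2\le2$. Define the lags and their bounds by
$$L_{k,i}=\lambda(s+2\eta|u|-s_k)-y_{k,i},\qquad\beta_0=0,\qquad\beta_i-\beta_{i-1}=\zeta+12\zeta(n+1-i).$$
Then $\beta_i\le13n^2\zeta$. Finally, let
$$E=\{x\in\mathbb B(p,2):L_{k,i}\le\beta_i\text{ for }1\le k\le K,\ 1\le i\le n\}.$$

**Lemma 4.2.** *In Example 4.1:*

(i) *$(E,A,B)\in\mathcal P(2,r)$ and $E_r\subset\mathbb B(0,4)$.*

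(ii) *If $s\le\frac12$, then $\max\{\|Ax\|,\|Bx\|\}>\varepsilon$ and $\frac12(f_++f_-)(x)>\varepsilon^2$.*

(iii) *Let $\Delta\ge28\eta^2n^2$. If $s>s_k+\Delta$, and $|y_{k,i}|\le\zeta/2$ for at least $n/2$ indices $i\ge1$, then $d(x,E)>\Delta/(4\sqrt K)$.*

**Proof.** (i) The linear part of $x\mapsto(y_{k,i-1}-y_{k,i})_{k,i}$ has norm at most $2$. So $\nabla f_\pm$ is Lipschitz with constant $\frac12+\frac14(1+\eta^2)\le1$. By the Baillon–Haddad theorem [3], a nonexpansive gradient of a convex function on $\mathcal H$ is 1-ISM. The set $E$ is closed and convex and contains $0$ and $p$. Also $E_r\subset\mathbb B(0,4)$, since $\sqrt2+2+r<4$.

It remains to check (C2). Let $x\in E$, and let a prime denote a value at $Sx$ or at $Rx$. The ball $\mathbb B(p,2)$ is preserved by nonexpansiveness. Since $|1-s|\le2$ and $\partial_sW\ge0$,
$$|u'|\le\tfrac34|u|+\tfrac12\eta,\qquad s'\le s+\tfrac14\eta|u|+\tfrac12\eta^2.$$
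Hence $s+2\eta|u|$ increases by at most $\frac32\eta^2-\frac14\eta|u|$. Fix $k$ and write $L_i=L_{k,i}$, so that $L_0=2\lambda\eta|u|\ge0$. For $1\le i\le n$,
$$L_i'\le L_i-\tfrac18(L_i-L_{i-1}-\zeta)_++\tfrac18(L_{i+1}-L_i-\zeta)_++\tfrac32\zeta-\tfrac18L_0,$$
where the term containing $L_{n+1}$ is absent. The right side is nondecreasing in $L_1,\dots,L_n$ and nonincreasing in $L_0$. It is therefore at most its value at $(\beta_0,\dots,\beta_n)$, which equals $\beta_i$.

(ii) The $u$-components of $Ax$ and $Bx$ differ by $\eta(1-s)/2\ge\eta/4>2\varepsilon$. Also $\frac12(f_++f_-)\ge\eta^2/32>\varepsilon^2$.

(iii) Let $\mathcal I$ be the given set of indices and $m=|\mathcal I|$. The affine function
$$\phi=\sum_{i\in\mathcal I}(y_{k,0}-y_{k,i}-\beta_i)$$
is nonpositive on $E$, and $\|\nabla\phi\|^2=m+m^2\lambda^2\le2m$. At $x$ we have $\phi>m(\lambda\Delta-14n^2\zeta)\ge m\lambda\Delta/2$. Hence
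$$d(x,E)>\frac{\sqrt m\,\lambda\Delta}{2\sqrt2}\ge\frac{\Delta}{4\sqrt K}.\qquad∎$$

By (ii), a successful run must return a point of $E_r$ with $s>\frac12$. No other property of the output is used below.

We fix $e_s$ and $e_u$, and choose $(e_{k,i})$ as a uniformly random orthonormal family in a $d$-dimensional subspace orthogonal to them, with $d$ large. By averaging, it suffices to bound the probability of success for each fixed random seed of the method. We may assume that the method makes exactly $N$ queries and is defined, measurably, for all sequences of answers.

**Proposition 4.3.** $N_{\rm probe}\ge cM_{\rm probe}$.

**Proof.** In Example 4.1 take
$$K=\big\lfloor\min\{(8r)^{-2/3},(15\eta)^{-2}\}\big\rfloor\ge1,\qquad n=2\Big\lfloor\frac1{15\eta\sqrt K}\Big\rfloor,$$
$$\Delta=\frac1{2K},\qquad s_k=(k-1)\Delta.$$
Then $\Delta\ge28\eta^2n^2$, $r\le\Delta/(4\sqrt K)$ and $Kn/2\ge\sqrt K/(30\eta)\ge cM_{\rm probe}$. We show that $N\ge Kn/2$.

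*Simulated runs.* For each of the $2^N$ patterns of refusals, define a simulated run with counters $m_k$, initially $0$. Queries are refused according to the pattern. At an accepted query, raise by one each counter $m_k<n$ for which $m_k>0$ or $s>s_k$. Then answer with $\nabla f_\pm$, after deleting from $W$ all terms with $i>m_k$.

Call $e_{k,i}$ *hidden* while $i>m_k$. Call a query or an output *blind* if $|y_{k,i}|\le\zeta/2$ for all vectors that are hidden when it is submitted.

In a simulated run, each submitted point is determined by the vectors already revealed. Given these, each hidden vector is uniform on the unit sphere of a space of dimension at least $d-Kn$. For a point of norm at most $4$, Markov's inequality gives
$$\Pr(|y_{k,i}|>\zeta/2)\le\frac{64}{\zeta^2(d-Kn)}.$$
Take a union bound over $2^N(N+1)Kn$ events. For large $d$, with probability at least $9/10$, every submitted point of norm at most $4$ in every simulated run is blind.

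Assume this event. At a blind query, every deleted term has a nonpositive argument and so has zero gradient. Points of $E_r$ have norm at most $4$. By induction, the true run therefore coincides with the simulated run for its own pattern of refusals.

*Counting.* By Lemma 4.2(iii), every submitted point of $E_r$ satisfies, at the time of submission,
$$s>s_k+\Delta\quad\Longrightarrow\quad m_k>n/2.\tag{20}$$
Put $Z=\sum_k\min\{m_k,n/2\}$. Suppose that a query raises both $m_{k'}$ and $m_k$, where $k'<k$. Then this query or an earlier accepted one had $s>s_k\ge s_{k'}+\Delta$. By (20), $m_{k'}$ already exceeded $n/2$. Hence each query increases $Z$ by at most one.

A successful output has $s>\frac12=s_K+\Delta$, so (20) forces $Z=Kn/2$. If $N<Kn/2$, the probability of success is therefore at most $1/10$. ∎

**Proposition 4.4.** *$N_{\rm safe}\ge cM_{\rm safe}$. For $r=0$, this bound holds even if it is known that $\mathbb B(x_0,D/20)\subset E$.*

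**Proof.** Put $\Delta=28\eta^2+4r$ and $m=\lfloor1/(4\Delta)\rfloor$. In view of Proposition 4.3, it suffices to show that $N\ge m/4$ when $m\ge4$. This case always occurs when $r=0$.

In Example 4.1 take $K=n=1$. Choose $s_1$ uniformly from $\{\frac14+i\Delta:0\le i<m\}$, independently of $e_{1,1}$. If $\|x\|\le\frac1{10}$, then $L_{1,1}<0$ and $\|x-p\|\le2$. Thus $\mathbb B(0,\frac1{10})\subset E$.

Simulate the method with $W$ deleted and with no refusals. Its $N$ queries and its output do not depend on $(s_1,e_{1,1})$. For large $d$, with probability at least $9/10$, those of norm at most $4$ have $|y_{1,1}|\le\zeta/2$. With probability at least $1-(N+1)/m$, none of them has $s\in(s_1,s_1+\Delta]$.

Suppose that both events occur and that the true run succeeds. Then all its points lie in $E_r$. As long as the two runs agree, Lemma 4.2(iii) gives $s\le s_1+\Delta$ at the current point, and hence $s\le s_1$. At such a point $\nabla W=0$, so the runs continue to agree. The output therefore has $s\le s_1\le\frac12$, a contradiction.

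Thus $\frac23\le\frac1{10}+(N+1)/m$, which gives $N\ge m/2-1\ge m/4$. ∎

**Table 1.** Number of queries for Problem 1.2 with $D=1$, up to constants and a factor $\log(1/\varepsilon)$, under the assumptions of Theorem 3.3.

| Width of the neighbourhood | Probing methods | Safe methods |
|---|---|---|
| $0\le r\le\varepsilon^3$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\varepsilon^3\le r\le\varepsilon^2$ | $r^{-1/3}\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| $\varepsilon^2\le r\le\varepsilon^{3/2}$ | $r^{-1/3}\varepsilon^{-1}$ | $r^{-1}$ |
| $\varepsilon^{3/2}\le r\le1/16$ | $r^{-1/3}\varepsilon^{-1}$ | $r^{-1/3}\varepsilon^{-1}$ |

## 5. Conclusion

The affine domain in [15] reflects a real obstruction. In infinite dimension and without a projection, no method accelerates on all pairs of potential ISM operators that are available only on an invariant convex set. A neighbourhood of width $r$ restores acceleration at the price $(D/r)^{1/3}$, with an additional cost $D/r$ if no query may be refused. Up to one logarithm, the better of Algorithm 1 and the plain iteration is optimal in both settings.

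We have not removed this logarithm, and we do not know whether the exponent $5/3$ in Theorem 3.4(i) is optimal.

## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. 9 (2001), pp. 3–11.

[2] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim. 16 (2006), pp. 697–725.

[3] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math. 26 (1977), pp. 137–150.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, Adv. Neural Inf. Process. Syst. 33 (2020); arXiv:2003.08078.

[5] Y. Censor, A. Gibali, S. Reich, and S. Sabach, *Common solutions to variational inequalities*, Set-Valued Var. Anal. 20 (2012), pp. 229–247.

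[6] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. 29 (1991), pp. 403–419.

[7] R. Jiang and T. Yoon, *Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems*, preprint (2026), arXiv:2609.30212.

[8] J. Lee, C. Park, and E.K. Ryu, *A geometric structure of acceleration and its role in making gradients small fast*, Adv. Neural Inf. Process. Syst. 34 (2021).

[9] T. Maunu and M. Molina-Fructuoso, *Acceleration and implicit regularization in Gaussian phase retrieval*, preprint (2023), arXiv:2311.12888.

[10] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), pp. 46–55.

[11] Y. Nesterov, *A method for solving the convex programming problem with convergence rate $O(1/k^2)$*, Dokl. Akad. Nauk SSSR 269 (1983), pp. 543–547.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

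[13] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, 2022.

[14] X. Qin, S.Y. Cho, and H. Zhou, *Common fixed points of a pair of nonexpansive mappings with applications to convex feasibility problems*, Glasgow Math. J. 52 (2010), pp. 241–252.

[15] M. Ram, M. Kumar, and V.K. Singh, *An inertial iterative method for common solution of a pair of variational inequality problems*, Int. J. Comput. Math. (2025), doi:10.1080/00207160.2025.2572736.

[16] D.R. Sahu, *Applications of the S-iteration process to constrained minimization problems and split feasibility problems*, Fixed Point Theory 12 (2011), pp. 187–204.

[17] D.R. Sahu, *Applications of accelerated computational methods for quasi-nonexpansive operators to optimization problems*, Soft Comput. 24 (2020).

[18] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. 29 (2016).

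[19] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. 66 (2002), pp. 240–256.
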